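\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A Short Convergence Proof for FASD]{A Short Convergence Proof for the
Fast Subspace Descent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fast Subspace Descent (FASD) method of Chen, Hu, and Wise is a nonlinear
multigrid scheme that converges globally and linearly for strongly convex
energies. A short proof of this theorem is given, with the same hypotheses and
the same contraction factor. Each inexact FASD step is viewed as two exact
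minimizations, one over a hyperplane and one over a line, so the optimal step
size never has to be estimated. The rates for approximate line search and for
the original full approximation storage scheme are also recovered. The same
viewpoint improves the dependence on the local condition number to the optimal
order.
\end{abstract}

\maketitle

\section{Introduction}

Many nonlinear equations of applied mathematics express the stationarity of a
convex energy. Multilevel solvers for them are cheap because they replace the
energy, on each subspace, by a simpler local model. This paper concerns the
convergence theory of such solvers in a Hilbert space.

The prototype is Brandt's full approximation storage (FAS) scheme
\cite{Brandt}, whose local convergence was studied by Hackbusch
\cite{Hackbusch}. Global estimates came from the theory of subspace
corrections \cite{Xu}. Tai and Xu \cite{TaiXu} proved that exact successive
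minimization converges uniformly, given a stable decomposition and a
strengthened Cauchy--Schwarz inequality. Chen, Hu, and Wise \cite{CHW} then
added a line search to FAS and called the result Fast Subspace Descent (FASD).
Their main theorem says that one sweep of FASD reduces the optimality gap by
the factor
\begin{equation}\label{eq:rate}
\rho=\frac{C_A^2\,[C_S+L(1+\kappa)]^2}{C_A^2\,[C_S+L(1+\kappa)]^2+\mu^2}.
\end{equation}
Here $\mu$ and $L$ are the convexity and Lipschitz constants of the energy,
$C_A$ and $C_S$ describe the decomposition, and $\kappa$ is the largest
condition number of the local models. The models need not approximate the
energy.

Related work includes cyclic block gradient descent \cite{Beck} and a
randomized form of FASD \cite{CHWu}. Recently, Park \cite{Park} obtained a
variational formula for the sharp contraction factor of successive corrections
for composite quadratic energies. His local problems are tied to the energy by
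a stability condition, and there is no line search. We know of no proof of
\eqref{eq:rate} that departs from the one in \cite{CHW}.

That proof treats FASD as an inexact solver and estimates the inexactness
through the step size. It studies the energy along the search line, bounds the
optimal step from below, bounds the search direction by way of the energy
decay, and finally compares the direction with the correction
\cite[Proposition 4.7, Lemmas 4.8--4.10, Theorem 4.11]{CHW}.\footnote{Statement
numbers refer to the arXiv version of \cite{CHW}.}

We replace this analysis by one observation. Before a step, the derivative of
the energy vanishes on a hyperplane of the subspace, namely its own kernel.
After the step, it vanishes on the search line. Together the hyperplane and the
line span the subspace, so \emph{FASD is an exact successive minimization over
a decomposition with twice as many pieces}. The only new thing to check is that
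the splitting into hyperplane and line is stable. The complete proof of
\eqref{eq:rate} consists of Theorem~\ref{thm:sweep}, Lemma~\ref{lm:split}, and
Theorem~\ref{thm:FASD}, each a few lines long. It uses no result of \cite{CHW},
and the optimal step size does not appear in it.

The other ingredients are known. The summation over a sweep is that of Tai and
Xu \cite{TaiXu}, also used in \cite{CHW}. Pairing a sufficient decrease with a
residual bound is a standard device \cite{LuoTseng,ABS}. Stability of the
splitting is a form of the classical angle condition for descent directions
\cite[Section 3.2]{NW}, and the relation between angles and oblique projections
is surveyed in \cite{Szyld}.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:SSO} contains
the estimate for one sweep. The main theorem is proved in
Section~\ref{sec:FASD}. Sections~\ref{sec:ALS} and~\ref{sec:FAS} recover the
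other two rates of \cite{CHW}. In Section~\ref{sec:sharp}, which the preceding
proofs do not need, we replace $1+\kappa$ in \eqref{eq:rate} by $\sqrt\kappa$
and show by an example that this order is optimal.

\section{Problem and Assumptions}\label{sec:problem}

Let $\V$ be a real Hilbert space with norm $\|\cdot\|$, and let
$E:\V\to\mathbb R$ be Fr\'echet differentiable. We seek the minimizer $u$ of
$E$. Fix an initial guess $u^0=u_0$ and put
\[
\B:=\{v\in\V \mid E(v)\le E(u_0)\}.
\]
All labelled assumptions below are those of \cite{CHW}.

\subsection{Assumptions on the Energy}
There are constants $\mu,L>0$ with the following properties.
\begin{itemize}
\item[(E1)] (Strong convexity)
$\dual{E'(w)-E'(v)}{w-v}\ge\mu\|w-v\|^2$ for all $v,w\in\V$.
\item[(E2)] (Lipschitz continuity)
$\|E'(w)-E'(v)\|_{\V'}\le L\|w-v\|$ for all $v,w\in\B$.
\end{itemize}
Integrating (E1) along a segment gives
\begin{equation}\label{eq:convex}
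E(w)\ge E(v)+\dual{E'(v)}{w-v}+\frac\mu2\|w-v\|^2,\qquad v,w\in\V .
\end{equation}
In particular, $\B$ is convex. We also use the textbook fact that a
differentiable, strongly convex functional has exactly one minimizer on each
closed affine subspace, characterized by the vanishing of its derivative along
that subspace \cite[Chapter II]{ET}. Thus $u$ exists, $u\in\B$, and $E'(u)=0$.

\subsection{Assumptions on the Space Decomposition}
Let $\V=\V_1+\dots+\V_N$ with closed subspaces $\V_i$. There are constants
$C_A,C_S>0$ with the following properties.
\begin{itemize}
\item[(SS1)] (Stable decomposition) Each $w\in\V$ is a sum $\sum_i w_i$ with
$w_i\in\V_i$ and $\sum_i\|w_i\|^2\le C_A^2\|w\|^2$.
\item[(SS2)] (Strengthened Cauchy--Schwarz inequality) If $y_i,w_i\in\V_i$, and
if $z_{ij}$ and $z_{ij}+y_j$ lie in $\B$ for all $i<j$, then
\[
\sum_{i<j}\dual{E'(z_{ij}+y_j)-E'(z_{ij})}{w_i}
\le C_S\Big(\sum_i\|y_i\|^2\Big)^{1/2}\Big(\sum_i\|w_i\|^2\Big)^{1/2}.
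\]
\end{itemize}
The side condition in (SS2) is printed in \cite{CHW} with $y_i$ in place of
$y_j$. We state it in the form in which it is applied there.

\section{Successive Subspace Corrections}\label{sec:SSO}

Every method in this paper computes $u^{k+1}$ from $u^k$ by a sweep
\begin{equation}\label{eq:sweep}
v_0=u^k,\qquad v_i=v_{i-1}+e_i\quad(e_i\in\V_i,\ 1\le i\le N),\qquad
u^{k+1}=v_N.
\end{equation}
We ask two things of a step, with constants $a>0$ and $b\ge0$:
\begin{align}
E(v_{i-1})-E(v_i)&\ge\frac a2\|e_i\|^2, \tag{D}\label{D}\\
\dual{E'(v_i)}{w}&\le b\,\|e_i\|\,\|w\|\qquad\text{for all }w\in\V_i.
\tag{R}\label{R}
\end{align}
By \eqref{D}, a step that starts in $\B$ ends in $\B$. It is therefore enough
to verify the two conditions when $v_{i-1}\in\B$.

\begin{theorem}\label{thm:sweep}
Assume (E1), (SS1), and (SS2). If $u^k\in\B$ and every step of
\eqref{eq:sweep} satisfies \eqref{D} and \eqref{R}, then
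\[
E(u^{k+1})-E(u)\le\frac{C^2}{C^2+a\mu}\,\big(E(u^k)-E(u)\big),
\qquad C:=C_A(C_S+b).
\]
\end{theorem}

\begin{proof}
Put $X=(\sum_i\|e_i\|^2)^{1/2}$ and $Y=\|v_N-u\|$, and write
$v_N-u=\sum_i w_i$ as in (SS1). All $v_j$ lie in $\B$, so (SS2) and \eqref{R}
give
\[
\dual{E'(v_N)}{v_N-u}
=\sum_{i<j}\dual{E'(v_j)-E'(v_{j-1})}{w_i}+\sum_i\dual{E'(v_i)}{w_i}
\le CXY.
\]
By \eqref{eq:convex} and the sum of \eqref{D} over $i$,
\[
E(v_N)-E(u)\le CXY-\frac\mu2Y^2\le\frac{C^2}{2\mu}X^2
\le\frac{C^2}{a\mu}\big(E(v_0)-E(v_N)\big).
\]
Rearranging gives the claim.
\end{proof}

Exact minimization over each $\V_i$ is the case $a=\mu$, $b=0$. Since
$\frac\mu2\|u^k-u\|^2\le E(u^k)-E(u)$, each rate below also gives linear
convergence of $u^k$ to $u$.

\section{FASD with Exact Line Search}\label{sec:FASD}

\subsection{Algorithm Definition}
Each subspace carries a linear projection $Q_i:\V\to\V_i$ and a Fr\'echet
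differentiable local energy $E_i:\V_i\to\mathbb R$. There are constants
$\mu_i,L_i>0$ with the following properties.
\begin{itemize}
\item[(E3)] $\dual{E_i'(w)-E_i'(v)}{w-v}\ge\mu_i\|w-v\|^2$ for all
$v,w\in\V_i$.
\item[(E4)] $\|E_i'(w)-E_i'(v)\|_{\V_i'}\le L_i\|w-v\|$ for all
$v,w\in\B_i$, where
\[
\B_i:=Q_i\{v\in\V\mid\operatorname{dist}(v,\B)\le\sqrt\chi\},\qquad
\chi:=\frac{2L^2\,(E(u_0)-E(u))}{\mu\min_j\mu_j^2}.
\]
\end{itemize}
We write $\kappa:=\max_i L_i/\mu_i$.

\begin{algorithm}[FASD]\label{alg:FASD}
Perform the sweep \eqref{eq:sweep}, with $e_i$ chosen as follows.
\begin{enumerate}
\item Set $\xi_i=Q_iv_{i-1}$ and find the search direction $s_i\in\V_i$ from
\begin{equation}\label{eq:local}
\dual{E_i'(\xi_i+s_i)-E_i'(\xi_i)}{w}=-\dual{E'(v_{i-1})}{w}
\qquad\text{for all }w\in\V_i.
\end{equation}
\item Let $e_i$ minimize $E(v_{i-1}+e)$ over $e\in\operatorname{span}\{s_i\}$.
\end{enumerate}
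\end{algorithm}

Equation \eqref{eq:local} is the FAS equation $E_i'(\xi_i+s_i)=\tau_i$, with
$\tau_i:=E_i'(\xi_i)-E'(v_{i-1})|_{\V_i}$. It has exactly one solution, because
it is the Euler equation of the strongly convex functional
\begin{equation}\label{eq:Phi}
\Phi_i(z):=E_i(\xi_i+z)-\dual{\tau_i}{z},\qquad z\in\V_i.
\end{equation}

\subsection{Splitting of a Subspace}
The local energies enter the proof only through the next lemma, which does not
involve the line search.

\begin{lemma}\label{lm:split}
Assume (E1)--(E4) and $v_{i-1}\in\B$. Every $w\in\V_i$ can be written as
\[
w=h+ts_i,\qquad\text{with}\quad t\in\mathbb R,\quad
\dual{E'(v_{i-1})}{h}=0,\quad \|ts_i\|\le\kappa\|w\|.
\]
\end{lemma}

\begin{proof}
Write $v=v_{i-1}$ and $s=s_i$. If $s=0$, then $E'(v)$ vanishes on $\V_i$ by
\eqref{eq:local}, and we take $h=w$, $t=0$. Let $s\ne0$. Test \eqref{eq:local}
with $s$, and use (E3), (E2), and $E'(u)=0$:
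\begin{equation}\label{eq:slope}
\mu_i\|s\|^2\le-\dual{E'(v)}{s}\le L\|v-u\|\,\|s\|.
\end{equation}
Since $\frac\mu2\|v-u\|^2\le E(u_0)-E(u)$, this gives $\|s\|\le\sqrt\chi$.
Hence $\xi_i=Q_iv$ and $\xi_i+s=Q_i(v+s)$ lie in $\B_i$, and \eqref{eq:local}
and (E4) yield $|\dual{E'(v)}{w}|\le L_i\|s\|\,\|w\|$. Take
$t=\dual{E'(v)}{w}/\dual{E'(v)}{s}$ and $h=w-ts$. Then $\dual{E'(v)}{h}=0$, and
the first inequality in \eqref{eq:slope} gives $\|ts\|\le(L_i/\mu_i)\|w\|$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:FASD}
Assume (E1)--(E4). A step of Algorithm~\ref{alg:FASD} from $v_{i-1}\in\B$
satisfies \eqref{D} with $a=\mu$ and \eqref{R} with $b=L(1+\kappa)$.
\end{theorem}

\begin{proof}
The line search makes $E'(v_i)$ vanish on $\operatorname{span}\{s_i\}$, which
contains $e_i$. So \eqref{eq:convex} gives \eqref{D}, and $v_i\in\B$. Split
$w\in\V_i$ as in Lemma~\ref{lm:split}. Since $E'(v_i)$ annihilates $s_i$ and
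$E'(v_{i-1})$ annihilates $h$, (E2) gives
\begin{equation}\label{eq:key}
\dual{E'(v_i)}{w}=\dual{E'(v_i)-E'(v_{i-1})}{h}\le L\|e_i\|\,\|h\|.
\end{equation}
Finally, $\|h\|\le\|w\|+\|ts_i\|\le(1+\kappa)\|w\|$.
\end{proof}

Inserting these constants in Theorem~\ref{thm:sweep} proves the main theorem of
Chen, Hu, and Wise \cite[Corollary 4.15]{CHW}.

\begin{corollary}\label{cor:main}
Under (E1)--(E4), (SS1), and (SS2), the iterates of Algorithm~\ref{alg:FASD}
satisfy
\[
E(u^{k+1})-E(u)\le\rho\,\big(E(u^k)-E(u)\big),\qquad k\ge0,
\]
with $\rho$ given by \eqref{eq:rate}.
\end{corollary}

\begin{remark}
Let $\mathcal H_i$ be the kernel of $E'(v_{i-1})$ in $\V_i$. The point
$v_{i-1}$ already minimizes $E$ on $v_{i-1}+\mathcal H_i$. A sweep of FASD is
thus a sweep of exact minimizations over
\[
\mathcal H_1,\ \operatorname{span}\{s_1\},\ \dots,\
\mathcal H_N,\ \operatorname{span}\{s_N\},
\]
in which the corrections from the spaces $\mathcal H_i$ are zero. The middle
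term of \eqref{eq:key} is the interaction between $\mathcal H_i$ and
$\operatorname{span}\{s_i\}$. It is of the same kind as the terms in (SS2),
which explains why $L(1+\kappa)$ is simply added to $C_S$ in \eqref{eq:rate}.
\end{remark}

\section{FASD with Approximate Line Search}\label{sec:ALS}

The second method of \cite{CHW} uses an explicit step size.

\begin{algorithm}[FASD-ALS]\label{alg:ALS}
Compute $s_i$ from \eqref{eq:local}. Set $e_i=0$ if $s_i=0$, and otherwise
\[
e_i=\alpha_is_i,\qquad
\alpha_i:=-\frac{\dual{E'(v_{i-1})}{s_i}}{L\|s_i\|^2}.
\]
\end{algorithm}

The decrease of the energy is obtained essentially as in
\cite[Lemma 5.1, Theorem 5.2]{CHW}. The residual bound again comes from the
splitting.

\begin{theorem}\label{thm:ALS}
Assume (E1)--(E4). A step of Algorithm~\ref{alg:ALS} from $v_{i-1}\in\B$
satisfies \eqref{D} with $a=L$ and \eqref{R} with $b=L(1+\kappa)$.
\end{theorem}

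\begin{proof}
Write $v=v_{i-1}$ and $s=s_i$. If $s=0$, both conditions are immediate from
\eqref{eq:local}. Otherwise $\dual{E'(v)}{s}<0$ by \eqref{eq:slope}. Hence
$\alpha_i>0$, and the minimizer $v+\alpha^*s\in\B$ of $E$ on the search line
has $\alpha^*>0$. By (E2),
\[
L\alpha_i\|s\|^2=\dual{E'(v+\alpha^*s)-E'(v)}{s}\le L\alpha^*\|s\|^2.
\]
So $\alpha_i\le\alpha^*$, and the segment from $v$ to $v_i$ lies in the convex
set $\B$. Integrating (E2) along it gives \eqref{D}:
\[
E(v_i)-E(v)\le\dual{E'(v)}{e_i}+\frac L2\|e_i\|^2=-\frac L2\|e_i\|^2.
\]
Now split $w\in\V_i$ as in Lemma~\ref{lm:split}. Since
$|\dual{E'(v)}{s}|=L\|e_i\|\,\|s\|$,
\begin{equation}\label{eq:keyALS}
\dual{E'(v_i)}{w}=\dual{E'(v_i)-E'(v)}{w}+t\dual{E'(v)}{s}
\le L\|e_i\|\,\big(\|w\|+\|ts\|\big),
\end{equation}
and \eqref{R} follows.
\end{proof}

Theorem~\ref{thm:sweep} now gives \cite[Corollary 5.4]{CHW}.

\begin{corollary}\label{cor:ALS}
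Under (E1)--(E4), (SS1), and (SS2), each sweep of Algorithm~\ref{alg:ALS}
reduces $E(u^k)-E(u)$ at least by the factor
\[
\rho=\frac{C_A^2\,[C_S+L(1+\kappa)]^2}{C_A^2\,[C_S+L(1+\kappa)]^2+L\mu}.
\]
\end{corollary}

\section{Original FAS: No Line Search}\label{sec:FAS}

The original FAS takes $e_i=s_i$. In place of (E3) and (E4), one assumes that
the local energies approximate $E$.
\begin{itemize}
\item[(AP)] $E$ and all $E_i$ are twice Fr\'echet differentiable, and there is
an $\epsilon\in(0,\mu/2)$ such that, for all $v\in\B$ and $\eta,y,w\in\V_i$,
\[
\big|\dual{E''(v+\eta)y}{w}-\dual{E_i''(Q_iv+\eta)y}{w}\big|
\le\epsilon\|y\|\,\|w\|.
\]
\end{itemize}
With $v=u_0$, (AP) and (E1) show that $E_i''\ge\mu-\epsilon$ throughout $\V_i$.
So (E3) holds and \eqref{eq:local} is uniquely solvable. The following
computation is that of \cite[Section 6]{CHW}. We include it for completeness,
and carry it out once for both conditions.

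\begin{theorem}\label{thm:FAS}
Assume (E1) and (AP). A step of FAS from $v_{i-1}\in\B$ satisfies \eqref{D}
with $a=\mu-2\epsilon$ and \eqref{R} with $b=\epsilon$.
\end{theorem}

\begin{proof}
For $w\in\V_i$, let $g(t)=\dual{E'(v_{i-1}+ts_i)}{w}-\dual{E_i'(\xi_i+ts_i)}{w}$.
By \eqref{eq:local}, $g(1)-g(0)=\dual{E'(v_i)}{w}$, and by (AP),
$|g'|\le\epsilon\|s_i\|\,\|w\|$. The mean value theorem gives \eqref{R}. Then
\eqref{eq:convex}, and \eqref{R} with $w=s_i$, give
\[
E(v_{i-1})-E(v_i)\ge-\dual{E'(v_i)}{s_i}+\frac\mu2\|s_i\|^2
\ge\frac{\mu-2\epsilon}{2}\|s_i\|^2. \qedhere
\]
\end{proof}

Theorem~\ref{thm:sweep} now gives \cite[Corollary 6.4]{CHW}.

\begin{corollary}
Under (E1), (AP), (SS1), and (SS2), each sweep of FAS reduces $E(u^k)-E(u)$ at
least by the factor
\[
\rho=\frac{C_A^2(C_S+\epsilon)^2}{C_A^2(C_S+\epsilon)^2+\mu(\mu-2\epsilon)}.
\]
\end{corollary}

\section{A Sharper Rate and an Example}\label{sec:sharp}

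\subsection{The Angle of the Splitting}
Any better bound on the splitting gives a better rate. We exclude the trivial
cases $u_0=u$ and $\V_i=\{0\}$. Then $\B_i$ has more than one point, and (E3)
and (E4) force $\kappa\ge1$.

\begin{proposition}\label{prop:angle}
The splitting of Lemma~\ref{lm:split} satisfies
$\max\{\|h\|,\|ts_i\|\}\le\sqrt\kappa\,\|w\|$.
\end{proposition}

\begin{proof}
We may suppose that $h$ and $s=s_i$ are nonzero. Let $\theta$ be the angle
between them. Then $\|w\|\ge\max\{\|h\|,\|ts\|\}\sin\theta$, so it suffices to
prove $\sin^2\theta\ge\mu_i/L_i$.

Let $p$ be the orthogonal projection of $s$ onto $\operatorname{span}\{h\}$.
Then $\|p-s\|=\|s\|\sin\theta$ and $\|p\|\le\|s\|\le\sqrt\chi$. Hence
$\xi_i+z=Q_i(v_{i-1}+z)\in\B_i$ for all $z$ on the segment from $s$ to $p$. The
functional \eqref{eq:Phi} satisfies $\Phi_i'(s)=0$ and
$\dual{\Phi_i'(0)}{p}=\dual{E'(v_{i-1})}{p}=0$. Using (E3), convexity, and (E4)
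in turn,
\[
\frac{\mu_i}2\|s\|^2\le\Phi_i(0)-\Phi_i(s)\le\Phi_i(p)-\Phi_i(s)
\le\frac{L_i}2\|s\|^2\sin^2\theta. \qedhere
\]
\end{proof}

Inserting this bound in \eqref{eq:key} and \eqref{eq:keyALS} gives the
following improvement.

\begin{corollary}\label{cor:sharp}
Corollary~\ref{cor:main} holds with $1+\kappa$ replaced by $\sqrt\kappa$, and
Corollary~\ref{cor:ALS} holds with $1+\kappa$ replaced by $1+\sqrt\kappa$.
\end{corollary}

\subsection{A Model Problem}
The classical worst case for steepest descent shows that the order in $\kappa$
is now correct. Let $\V=\V_1=\mathbb R^2$, $N=1$, $Q_1=I$, and
\[
E(x,y)=\tfrac12(x^2+y^2),\qquad E_1(x,y)=\tfrac12(x^2+\kappa y^2),\qquad
\kappa\ge1.
\]
Then $\mu=L=C_A=\mu_1=1$ and $L_1=\kappa$, and (SS2) holds for every $C_S>0$.
From $u^0=(1,\sqrt\kappa)$, Algorithm~\ref{alg:FASD} produces
$s_1=-(1,1/\sqrt\kappa)$ and
\[
\frac{E(u^1)-E(u)}{E(u^0)-E(u)}=1-\frac{4\kappa}{(1+\kappa)^2}
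\ge 1-\frac4{1+\kappa}.
\]
Letting $C_S\to0$, Corollary~\ref{cor:sharp} gives $1-\rho=1/(1+\kappa)$, which
is within a factor of four of the true value. The bound \eqref{eq:rate} gives
only $1-\rho=1/(1+(1+\kappa)^2)$.

\end{document}
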